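\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EMD}{\mathcal{EMD}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tD}{\tilde{\Delta}}

\title{A Short Proof for the Earth Mover's Distance Query Algorithm\\ in Low Doubling Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Chen, Yang and Wang gave a hierarchical algorithm that compares the earth mover's distance (EMD) of two weighted point sets with a threshold $T$. Their main theorem says that the comparison is correct up to a small additive tolerance, and that the hierarchy is shallow when the EMD is far from $T$. We give a shorter proof, in which no flow is constructed or rerouted. The true distance and its estimate at any level are maxima, over the same Lipschitz functions, of two sums that can be compared term by term. One pigeonhole argument bounds the cluster radii, and the theorem follows. The only result we import is linear programming duality.
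\end{abstract}

\section{Introduction}
\label{sec-intro}

Let $A$ and $B$ be weighted point sets in $\mathbb{R}^d$ with equal total weight. Their {\em Earth Mover's Distance (EMD)} is the least average distance over which the weight of $A$ must be carried to produce $B$. It is a common measure of similarity between datasets, but it is expensive to compute. When the purpose is only to accept or reject a dataset, it is enough to solve the \textbf{EMD query problem}: decide on which side of a threshold $T$ the distance lies.

Ding, Chen, Yang and Wang~\cite{DCYW} approach this problem by clustering $A\cup B$ more and more finely. At each level they cancel supply against demand inside every cluster, solve the small transportation problem that remains, and stop if its value is far from $T$. Let $\Delta$ be the larger of the radii of the two sets, and let $\delta$ be the gap between the EMD and $T$. Their main result \cite[Theorem~2]{DCYW} states that the algorithm never reports the wrong side, reports the right side whenever $\delta>\epsilon\Delta$, and builds a tree of height at most $\min\{\log\frac1\epsilon,\log\frac\Delta\delta\}+5$.

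\textbf{Our contribution.} We prove this theorem, with the same thresholds and the same constant $5$, by a simpler argument.

\textbf{(1).} The main work in~\cite{DCYW} is to bound the error at a given level. This is done by introducing a third instance in which the points have been moved but nothing has been cancelled, comparing it with the input, and then showing that it has an optimal flow that leaves all common weight in place. The last step is a repeated rerouting argument with two cases (their Claim~2 and appendix). We need neither the third instance nor any fact about optimal flows. In the dual problem, moving and cancelling together amount to replacing $g(p)$ by $g(\pi(p))$ in one sum, where $\pi(p)$ is the center of the cluster of $p$. The resulting error bound is half the original one.

\textbf{(2).} The original radius bound combines the doubling dimension of $A\cup B$, a two-case covering argument, and a separate lemma for the first level. We cover $A$ and $B$ separately, so that one induction step handles all levels.

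The proof also covers the variant of the algorithm that is not given the doubling dimension; for that variant it assumes nothing about the point sets. A few details of normalization and rounding have to be fixed for the printed theorem to be true. We list them in Remark~\ref{rem-conv}.

\subsection{Existing Analyses of Coarsened EMD}
\label{sec-relate}

The algorithm and the theorem are due to~\cite{DCYW}, and we know of no other proof of the theorem. Earlier, Ding and Ye~\cite{DY} used Gonzalez's $k$-center algorithm~\cite{Gon} to compress EMD instances of low doubling dimension, and bounded the error by comparing flows. Coarsening is also the basis of the multiscale solver of Gerber and Maggioni~\cite{GM} and of the quantized estimator of Beugnot {\em et al.}~\cite{BGGS}.

Our tools are classical. The pigeonhole step in Lemma~\ref{lem-radius} is the one behind Gonzalez's approximation guarantee. Lemma~\ref{lem-dual} is the finite case of the Kantorovich--Rubinstein formula~\cite{KR}, and we include its standard proof by a $c$-transform (see \cite[Section~6.1]{PC}). It is well known that this formula allows common mass to be cancelled \cite[Chapter~1]{Vil}. For other algorithms, Bobrutsky and Moscovich~\cite{BM} and Maggioni~\cite{Mag} use $c$-transforms of coarse dual solutions to certify lower bounds on the original transportation cost, and the latter bounds the resulting gap in terms of the quantization errors. What we add is the observation that the dual view removes most of the analysis in~\cite{DCYW}.

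\subsection{Preliminaries}
\label{sec-pre}

Let $P=A\cup B$, a finite set. We regard the weights of $A$ and $B$ as functions $\alpha,\beta:P\to\mathbb{R}_{\geq0}$ that vanish outside $A$ and $B$ respectively, each with total $W>0$. Logarithms are to base $2$, and balls are closed.

\begin{definition}[EMD]
\label{def-emd}
For $\mu,\nu:P\to\mathbb{R}_{\geq0}$ with equal totals, $\cost(\mu,\nu)$ is the minimum of $\sum_{p,q\in P}f_{pq}\|p-q\|$ subject to $f_{pq}\geq0$, $\sum_qf_{pq}=\mu(p)$ and $\sum_pf_{pq}=\nu(q)$. We write $E=\EMD(A,B)=\cost(\alpha,\beta)/W$.
\end{definition}

The duality theorem of linear programming~\cite{Sch}, applied to this feasible and bounded program, says that
\begin{equation}
\cost(\mu,\nu)=\max\Big\{\sum_{p\in P}\big(\mu(p)u(p)-\nu(p)v(p)\big)\ \Big|\ u(p)-v(q)\leq\|p-q\|\text{ for all }p,q\in P\Big\},
\label{for-lp}
\end{equation}
where $u$ and $v$ are real functions on $P$. The same statement holds for an arbitrary cost matrix, so it contains nothing about geometry or cancellation.

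\begin{definition}[Doubling Dimension]
\label{def-dd}
A set $S\subset\mathbb{R}^d$ has doubling dimension at most $\rho$, where $2^\rho$ is a positive integer, if for every $r>0$ the part of $S$ inside any ball of radius $2r$ can be covered by $2^\rho$ balls of radius $r$.
\end{definition}

The balls here may have any centers. The definition in~\cite{DCYW} is printed with the large ball centered in $S$, but it is applied to balls centered outside the set, both in their Claim~1 and in their Section~2. We have stated it in the form in which it is used.

Let $\Delta$ be the larger of the radii of the minimum enclosing balls of $A$ and $B$. We assume $\Delta>0$, since otherwise each set is a single point. As in~\cite{DCYW}, pick any $a\in A$ and $b\in B$, and set
\[
\tD=\max\Big\{\max_{p\in A}\|p-a\|,\ \max_{p\in B}\|p-b\|\Big\},\qquad r_i=\tD/2^i .
\]
Both sets have diameter at most $2\Delta$, so $0<\tD\leq2\Delta$.

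\textbf{Organization.} Section~\ref{sec-tree} bounds the radii of the clusters. Section~\ref{sec-query} states the query algorithm and proves the theorem. The appendix, which the proof does not use, contains the examples for Remark~\ref{rem-conv}.

\section{Hierarchical Gonzalez's Algorithm}
\label{sec-tree}

Gonzalez's algorithm splits a set $Q$ as follows. It takes any point of $Q$ as the first center, and keeps adding a point of $Q$ that is farthest from the centers chosen so far. When it stops, each point joins the cluster of a nearest center.

The tree $\mathcal H$ of~\cite{DCYW} has the single cluster $P$ at level $0$. Level $i\geq1$ is obtained by splitting every cluster of level $i-1$ in this way, with one of two stopping rules.
\begin{itemize}
\item \textbf{If $\rho$ is given,} so that $A$ and $B$ have doubling dimension at most $\rho$: stop after $4^{\rho+1}$ centers, or earlier if every point is a center.
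\item \textbf{If $\rho$ is not given} (Remarks~1 and~2(i) of~\cite{DCYW}): stop as soon as every point is within $r_i$ of a center.
\end{itemize}
A cluster with one point is a leaf, and it counts as a cluster at all later levels. For $i\geq1$, let $\pi_i(p)\in P$ be the center of the level-$i$ cluster that contains $p$.

\begin{lemma}
\label{lem-radius}
Under either rule, $\|p-\pi_i(p)\|\leq r_i$ for all $p\in P$ and $i\geq1$.
\end{lemma}

\begin{proof}
Only the first rule needs an argument. Let $Q$ be a cluster of level $i-1$. Each of $A\cap Q$ and $B\cap Q$ lies in a ball of radius $r_{i-1}$, by the definition of $\tD$ if $i=1$ and by induction otherwise. Applying Definition~\ref{def-dd} twice to each of them, we cover $Q$ by $m=2\cdot4^\rho$ balls of radius $r_{i-1}/4$, that is, of diameter $r_i$.

Suppose that some $q\in Q$ is farther than $r_i$ from each of the first $m$ centers. Every center, when chosen, was at least as far from the earlier centers as $q$ was. So these centers and $q$ are $m+1$ points at pairwise distances greater than $r_i$. But two of them share a ball, a contradiction. Thus $m\leq4^{\rho+1}$ centers suffice.
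\end{proof}

\section{EMD Query Algorithm}
\label{sec-query}

\textbf{High-level idea.} Algorithm~\ref{alg-query} is the query algorithm of~\cite{DCYW} in our notation. At level $i$ it computes an estimate $E_i$ of $E$, and it stops if $E_i$ differs from $T$ by at least the margin $8r_i=\tD/2^{i-3}$. We show that the error of $E_i$ is at most $2r_i$. A decision is therefore never wrong, and one is reached as soon as $r_i$ is small compared with $|E-T|$.

\begin{algorithm}[ht]
\caption{\textsc{Hierarchical EMD Query} (Ding, Chen, Yang and Wang)}
\label{alg-query}
\textbf{Input:} $A$, $B$, a threshold $T\geq0$, $\epsilon\in(0,1)$, and optionally $\rho$.
\begin{enumerate}
\item Compute $\tD$, and let $L=\lceil\log\frac1\epsilon\rceil+5$.
\item For $i=1,\dots,L$:
\begin{enumerate}
\item Build level $i$ of $\mathcal H$.
\item For $c\in P$, let $w_i(c)=\sum_{p:\,\pi_i(p)=c}\big(\alpha(p)-\beta(p)\big)$, which is $0$ unless $c$ is a center. The remaining supply is $\alpha_i=\max\{w_i,0\}$ and the remaining demand is $\beta_i=\max\{-w_i,0\}$.
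\item Compute $E_i=\cost(\alpha_i,\beta_i)/W$.
\item If $E_i\geq T+8r_i$, return ``\textbf{case 1}''. If $E_i\leq T-8r_i$, return ``\textbf{case 2}''.
\end{enumerate}
\item Return ``\textbf{case 3}''.
\end{enumerate}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 2]{DCYW}}]
\label{the-main}
Under either stopping rule, the output of Algorithm~\ref{alg-query} is
\begin{enumerate}
\item[(i)] ``case 1'' if $E>T+\epsilon\Delta$;
\item[(ii)] ``case 2'' if $E<T-\epsilon\Delta$;
\item[(iii)] ``case 1'' or ``case 3'' if $T\leq E\leq T+\epsilon\Delta$;
\item[(iv)] ``case 2'' or ``case 3'' if $T-\epsilon\Delta\leq E\leq T$.
\end{enumerate}
With $\delta=|E-T|$, the tree has height at most $\min\{\log\frac1\epsilon,\log\frac\Delta\delta\}+5$, rounded up to a positive integer. Here $\log\frac\Delta0=\infty$.
\end{theorem}

\begin{remark}[\textbf{Conventions}]
\label{rem-conv}
We have made three points precise. The appendix shows that the statement is false if any of them is dropped.

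(a) The remaining cost is divided by the original weight $W$, not by the weight left after cancellation. The proof in~\cite{DCYW} tacitly does the same.

(b) The tests begin at level $1$, as does the error bound in~\cite{DCYW}.

(c) Level numbers, which~\cite{DCYW} treats as real numbers, are rounded up, and level $L$ is tested before ``case 3'' is returned. The printed algorithm gives up on reaching that level. Remark~\ref{rem-round} shows how to obtain the bound without rounding instead.
\end{remark}

We prove two lemmas and then the theorem. Let $\mathcal G$ be the set of functions $g:P\to\mathbb{R}$ with $|g(p)-g(q)|\leq\|p-q\|$ for all $p,q\in P$.

\begin{lemma}[Kantorovich--Rubinstein]
\label{lem-dual}
For $\mu,\nu$ as in Definition~\ref{def-emd},
\[
\cost(\mu,\nu)=\max_{g\in\mathcal G}\sum_{p\in P}\big(\mu(p)-\nu(p)\big)g(p).
\]
\end{lemma}

\begin{proof}
Every $g\in\mathcal G$ gives a feasible pair $u=v=g$ in (\ref{for-lp}). Conversely, given a feasible pair $(u,v)$, put $g(p)=\min_{q\in P}\big(v(q)+\|p-q\|\big)$. Then $g\in\mathcal G$ by the triangle inequality, $g\geq u$ by feasibility, and $g\leq v$ by taking $q=p$. Since $\mu,\nu\geq0$, replacing $(u,v)$ by $(g,g)$ does not decrease the objective.
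\end{proof}

\begin{lemma}
\label{lem-error}
For every $i\geq1$, $|E_i-E|\leq2r_i$.
\end{lemma}

\begin{proof}
Let $w=\alpha-\beta$. We have $\alpha_i-\beta_i=w_i$, and $w_i(c)$ is the sum of $w$ over $\pi_i^{-1}(c)$. Hence $\alpha_i$ and $\beta_i$ have equal totals, and Lemma~\ref{lem-dual} gives
\[
WE=\max_{g\in\mathcal G}\sum_{p\in P}w(p)\,g(p),
\qquad
WE_i=\max_{g\in\mathcal G}\sum_{p\in P}w(p)\,g(\pi_i(p)).
\]
By Lemma~\ref{lem-radius}, for each $g\in\mathcal G$ the two sums differ by at most $r_i\sum_p|w(p)|\leq2Wr_i$. So do their maxima.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-main}]
If Step 2(d) returns at level $i$, then $|E_i-T|\geq8r_i>|E_i-E|$, so $E$ lies strictly on the same side of $T$ as $E_i$. Thus ``case 1'' implies $E>T$ and ``case 2'' implies $E<T$. This proves (iii) and (iv).

If the algorithm reaches a level $i\geq\log\frac\Delta\delta+5$, then $\delta\geq32\Delta/2^i\geq16r_i$. Hence
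\begin{equation}
|E_i-T|\geq\delta-2r_i>8r_i,
\label{for-stop}
\end{equation}
and Step 2(d) returns. Together with $i\leq L$, this is the height bound. Finally, if $\delta>\epsilon\Delta$, then $L$ is such a level, so ``case 3'' is not returned. This proves (i) and (ii).
\end{proof}

\begin{remark}[\textbf{The bound without rounding}]
\label{rem-round}
Suppose that the margin is halved to $4r_i$ and $L$ is lowered by one. The margin still exceeds the error $2r_i$. At any level $i\geq\log\frac\Delta\delta+4$ we have $\delta\geq8r_i$, so $|E_i-T|\geq6r_i$ as in (\ref{for-stop}), and the algorithm returns. Thus (i)--(iv) still hold, and the height is at most $\max\{1,\lceil h\rceil-1\}$, where $h=\min\{\log\frac1\epsilon,\log\frac\Delta\delta\}+5$. This is at most $h$ itself whenever $h\geq1$.
\end{remark}

\section{Future Work}

The proof uses the tree only through Lemma~\ref{lem-radius}. Any faster way of producing clusters of radius $r_i$, nested or not, can therefore replace Gonzalez's algorithm. The triangle inequality, in contrast, is essential. With squared distances, moving unit weights from $\{0,1\}$ to $\{1,2\}$ costs $2$, and it costs $4$ after the common point is cancelled. It would be interesting to know how much weight can safely be cancelled for such costs.

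\begin{thebibliography}{99}

\bibitem{BGGS} G.~Beugnot, A.~Genevay, K.~Greenewald, and J.~Solomon. Improving approximate optimal transport distances using quantization. arXiv:2102.12731, 2021.

\bibitem{BM} J.~Bobrutsky and A.~Moscovich. Quantization-based bounds on the Wasserstein metric. arXiv:2506.00976, 2025.

\bibitem{DCYW} H.~Ding, T.~Chen, F.~Yang, and M.~Wang. A data-dependent algorithm for querying earth mover's distance with low doubling dimensions. arXiv:2002.12354, 2020.

\bibitem{DY} H.~Ding and M.~Ye. On geometric alignment in low doubling dimension. In {\em AAAI}, 2019. arXiv:1811.07455.

\bibitem{GM} S.~Gerber and M.~Maggioni. Multiscale strategies for computing optimal transport. {\em Journal of Machine Learning Research}, 18, 2017. arXiv:1708.02469.

\bibitem{Gon} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. {\em Theoretical Computer Science}, 38:293--306, 1985.

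\bibitem{KR} L.~V. Kantorovich and G.~S. Rubinstein. On a space of completely additive functions. {\em Vestnik Leningrad. Univ.}, 13(7):52--59, 1958.

\bibitem{Mag} M.~Maggioni. Multiscale Metric Optimal Transport (MuMOT): scalable computation with certified cost accuracy for intrinsically low-dimensional distributions. arXiv:2612.28994, 2026.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. {\em Foundations and Trends in Machine Learning}, 11(5--6):355--607, 2019.

\bibitem{Sch} A.~Schrijver. {\em Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Vil} C.~Villani. {\em Topics in Optimal Transportation}. American Mathematical Society, 2003.

\end{thebibliography}

\appendix
\section{Examples for Remark~\ref{rem-conv}}

All three examples lie on the real line, so we may take $\rho=1$.

\textbf{(a) Normalization.} Let $A=B=\{0,1\}$ with $\alpha=(\frac34,\frac14)$ and $\beta=(\frac12,\frac12)$, and let $T=\frac12$ and $\epsilon=\frac14$. Then $\Delta=\frac12$, $\tD=1$ and $E=\frac14<T-\epsilon\Delta$. From level $1$ on, the clusters are single points, and the remaining problem is to move weight $\frac14$ over distance $1$. Dividing by the remaining weight would give the estimate $1$, and hence the wrong answer ``case 1'' at level $4$.

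\textbf{(b) The root.} Let $A=\{0,1\}$ and $B=\{100,101\}$ with unit weights, and let $T=50$. Then $E=100$ and $\tD=1$. At level $0$ all weight cancels, so a test there would find $0\leq T-8\tD$ and wrongly return ``case 2''. In this example $\log\frac\Delta\delta+5$ is negative, which is why the height bound is rounded up to a {\em positive} integer.

\textbf{(c) The last level.} Let $\epsilon=\frac12$, so $L=6$. Let $B=\{10\}$, and let $A\subset[0,2]$ contain $0$, $2$, and more than $16^5$ points in all. With $a=0$ we have $\Delta=1$ and $\tD=2$. The clusters do not depend on the weights, and level $5$ has at most $16^5$ of them, so $\pi_5(p)\neq p$ for some $p\in A$. Give weight $1$ to $p$ and to the point $10$, and weight $0$ to all other points. By Lemma~\ref{lem-radius}, $\{10\}$ is a cluster at every level $i\geq1$, and $\eta=|E_5-E|=|\pi_5(p)-p|$ lies in $(0,\frac1{16}]$.

Choose $T$ on the same side of $E$ as $E_5$, with $\delta=\frac12+\frac\eta2>\epsilon\Delta$. For $1\leq i\leq4$ we have $\delta<\frac34\leq6r_i$, so $|E_i-T|<8r_i$ by Lemma~\ref{lem-error}. Also $|E_5-T|=\frac12-\frac\eta2<8r_5$. Hence nothing is decided before level $6$. Returning ``case 3'' there without a test would violate (i) or (ii), and the height $6$ exceeds the unrounded value $\log\frac\Delta\delta+5$.

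\end{document}
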